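# THE NUMBER OF MODEL EVALUATIONS NEEDED TO MAKE A SALIENCY ESTIMATE GAUSSIAN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Perturbation-based saliency maps are Monte Carlo estimates, and their sampling distribution depends on the black box being explained. We determine how many model evaluations it takes to replace this unknown distribution by a Gaussian with known covariance. Let $\gamma\in\mathbb R^p$ be the linearly estimated gradient of an arbitrary model with values in $[-1,1]$, under Gaussian perturbations with covariance $\Sigma$. For $t\ge1$ and $0\le\delta\le1/20$, we prove that the worst-case expected number of evaluations needed to output a vector within total variation distance $\delta$ of $\mathcal N(\gamma,t^{-2}\Sigma^{-1})$ is, up to absolute constants,
$$t^2+t\min\{\log(1/\delta),\sqrt p\}.$$
The lower bound covers all adaptive procedures. The first term is the cost of plain averaging. Hence, at the price of a constant factor in worst-case variance, $n$ expected evaluations give error $e^{-\sqrt n}$ in every dimension, and give an exactly Gaussian estimate once $n\ge p$. For any centered perturbation distribution with nonsingular covariance, including one that yields Shapley values, $O(t^2+t\sqrt{p\log 2p})$ expected evaluations suffice for exact Gaussianity.

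## 1 INTRODUCTION

Many interpretation methods evaluate a model on random perturbations of an input and summarize the results in a saliency map (Ribeiro et al., 2016; Lundberg & Lee, 2017). Luo et al. (2021) put this practice on a statistical footing. They defined an estimand, the linearly estimated gradient (LEG), and bounded the error of a total-variation penalized estimate, LEG-TV. They also suggested that a provider concerned about security could release one aggregate vector instead of the individual predictions.

Error bounds leave the distribution of the estimate unknown. An analyst needs that distribution to calibrate tests and confidence sets, and the provider needs it to know what the released vector discloses. Existing uncertainty assessments use a Bayesian working model (Slack et al., 2021) or a classical central limit theorem (Zhou et al., 2021), although the number of evaluations is often far below the number of pixels. Burns et al. (2019) control the false discovery rate for different hypotheses, using a generative model. High-dimensional central limit theorems cover restricted classes of events at polynomial rates (Chernozhukov et al., 2017). Lanconelli & Stan (2016) prove a dimension-free local limit theorem for suitably smoothed perturbations of a Gaussian measure, also at a polynomial rate.

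Another line of work constructs Gaussian noise algorithmically. Brennan et al. (2018) and Lou et al. (2024) transform observations from specified parametric families into nearly Gaussian ones. Vence-Nogueira (2026) samples Gaussian tilts exactly at dimension-free cost, given exact values of the logarithm of the tilt. In our problem that logarithm is an integral of the black box and cannot be evaluated. The closest result we know that applies here is the high-accuracy sampler with stochastic gradients of Chen et al. (2026). Its guarantee depends on the squared Euclidean norm of the gradient noise. In the notation of the abstract, it gives $t^2p$ evaluations up to polylogarithmic factors, which is $p$ times the cost of plain averaging.

We show that this factor of $p$ can be removed, and we identify the cost that remains. All results concern models with values in $[-1,1]$.

- For Gaussian perturbations, we give a weighted version of the empirical LEG that is within $\delta$ of a Gaussian after $O(t^2+t\log(1/\delta))$ evaluations, in any dimension.
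- We give an adaptive perturbation scheme whose output is exactly Gaussian. Its expected cost is $O(t^2+t\sqrt p)$ for Gaussian perturbations and $O(t^2+t\sqrt{p\log2p})$ in general.
- For Gaussian perturbations, we prove that the better of these two procedures is optimal up to a constant factor, for all $p$, all $t\ge1$ and all $\delta\le1/20$.

Section 2 states the problem and Section 3 defines the procedures. Section 4 contains the theorems and Section 5 their applications. The proofs of the theorems are in the Appendix.

### 1.1 NOTATION

Images are identified with vectors in $\mathbb R^p$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\preceq$ for the positive semidefinite order. The standard Gaussian measure is $\phi$, and $\Phi$ is the standard normal distribution function. Total variation distance is $d_{TV}(P,P')=\sup_B|P(B)-P'(B)|$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We set $\operatorname{sgn}0=1$ and $\log(1/0)=\infty$.

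## 2 GAUSSIAN ESTIMATES OF THE LINEARLY ESTIMATED GRADIENT

Let $f:\mathbb R^p\to[-1,1]$ be a measurable model and $x_0$ an input. Let $F$ be a known centered distribution with positive definite covariance $\Sigma$. Following Lemma 1 of Luo et al. (2021), the LEG is
$$\gamma=\Sigma^{-1}\,\mathbb E_{z\sim F}\big[f(x_0+z)\,z\big].$$
An average of $n$ independent terms $f(x_0+z)\Sigma^{-1}z$ is unbiased for $\gamma$, with covariance at most $\Sigma^{-1}/n$. We ask for the same accuracy together with a known distribution.

A *procedure* may use randomness, evaluate $f$ at any adaptively chosen points, and decide adaptively when to stop. Its *cost* is the supremum over $f$ of its expected number of evaluations.

**Definition 1** (Gaussian estimate). *A procedure with output $\hat\gamma$ is $(t,\delta)$-Gaussian if, for every measurable $f:\mathbb R^p\to[-1,1]$,*
$$d_{TV}\big(\operatorname{Law}(\hat\gamma),\ \mathcal N(\gamma,t^{-2}\Sigma^{-1})\big)\le\delta .$$
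*The infimum of the costs of such procedures is $n^*(t,\delta,F)$.*

It is convenient to standardize. Put $Z=\Sigma^{-1/2}z$ and $g(Z)=f(x_0+\Sigma^{1/2}Z)$, and let
$$\theta=\theta(g)=\mathbb E[g(Z)Z]=\Sigma^{1/2}\gamma .$$
Then $|\theta|\le1$, and the task is to make $Y=t\Sigma^{1/2}\hat\gamma$ have law close to $\mathcal N(t\theta,I)$.

One evaluation lets us draw a sign $y\in\{-1,1\}$ with conditional mean $g(Z)$. We call $X=yZ$ a *signed perturbation* and denote its law by $\nu$. It satisfies
$$\mathbb EX=\theta,\qquad \mathbb E XX^T=I. \tag{1}$$
If $F$ is Gaussian, then
$$d\nu=(1+h)\,d\phi,\qquad h(x)=\tfrac12\big(g(x)-g(-x)\big). \tag{2}$$

Plain averaging does not solve the problem. For example, let $F$ be Gaussian and let $g$ indicate that the first coordinate is positive. Given $B=\sum_{i\le n}g(Z_i)$, the last $p-1$ coordinates of $\sum_{i\le n}g(Z_i)Z_i$ are independent $\mathcal N(0,B)$ variables. As $p\to\infty$ with $n$ fixed, the random scale $B$ can be read off the estimate.

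## 3 EFFICIENT GAUSSIAN ESTIMATION

Our first procedure uses independent perturbations and changes how they are averaged.

**Definition 2** (Poisson-weighted LEG). *Fix $t>0$, $a\in(0,1/10]$ and an integer $K\ge1$. Let $u_0=a$ and $u_j=2j-1$ for $1\le j\le K$. For $0\le j\le K$, set*
$$\lambda_j=\prod_{0\le i\le K,\ i\ne j}\frac{u_i^2}{u_i^2-u_j^2},\qquad w_j=\operatorname{sgn}(\lambda_j)\,b\,u_j,\qquad \mu_j=\frac{t|\lambda_j|}{b\,u_j},$$
*where $b=\min\{(1-6a)/(at),\ \sqrt a/(2eK)\}$. Draw independent counts $N_j\sim\operatorname{Poisson}(\mu_j)$, independent signed perturbations $X_{ji}$, and an independent $G\sim\mathcal N(0,I)$. With $Q=\sum_jN_jw_j^2$, put*
$$Y=\sum_{j=0}^Kw_j\sum_{i=1}^{N_j}X_{ji}+\sqrt{(1-Q)_+}\;G,\qquad \hat\gamma=t^{-1}\Sigma^{-1/2}Y.$$

Most evaluations receive the common weight $w_0$. The Poisson counts remove the dependence of the covariance on $\theta$, and the other weights cancel the nonlinear Hermite components of $h$ up to degree $2K+1$. Isolating the linear component by a signed mixture of noise operators is a device from the theory of $K$-convexity (Pisier, 1989).

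Our second procedure chooses its perturbations adaptively. If $F$ is not Gaussian, we first append to $Z$ a vector of $p$ independent fair signs, which the model ignores. This preserves (1) and pads $\theta$ with zeros. Write $d\in\{p,2p\}$ for the resulting dimension, and let
$$\epsilon=(2d)^{-1/2},\qquad k(x,X)=\big(1+\epsilon\langle x,X\rangle/2\big)^2 .$$
A *cloud at $x$* is a Poisson process on $\mathbb R^d$ with intensity $k(x,X)\,\nu(dX)$. By (1), its total intensity is
$$1+\epsilon\langle\theta,x\rangle+\epsilon^2|x|^2/4. \tag{3}$$

A cloud can be generated without knowing $\nu$. For each $\sigma\in\{-1,1\}$, draw a Poisson process whose intensity is $k(x,\sigma Z)$ times the law of $Z$. Evaluate $g$ at each point $Z$, and keep $\sigma Z$ with probability $(1+\sigma g(Z))/2$. This uses $2+\epsilon^2|x|^2/2$ evaluations on average.

**Definition 3** (Exact LEG). *Fix an integer $m\ge1$ and a number $r>0$.*

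1. *Draw $x\sim\mathcal N(0,(1-\epsilon^2/2)^{-1}I)$ and a cloud at $-x$. Repeat until the cloud is empty, and keep the last $x$.*
2. *Draw a new cloud at $x$, and let $P$ be the orthogonal projection onto the span of its points. Set*
$$S=Px,\qquad A=I-(1+\epsilon^2/2)^{-1}(I-P).$$
3. *Generate independent pairs $(S_i,A_i)$ by steps 1 and 2. Stop at the first index $T$ such that $T=m$ or $\|A_1+\dots+A_T\|>r$.*
4. *If $T=m$, draw $R\sim\mathcal N(0,I)$. Otherwise, let $R$ be the sum of $(m-T)^2$ fresh outputs of step 1, divided by $m-T$. With a fresh $G\sim\mathcal N(0,I)$, return*
$$W=\sum_{i\le T}S_i+\Big((r+1)I-\sum_{i\le T}A_i\Big)^{1/2}G+R.$$

Step 1 is Poisson rejection sampling, as in Beskos et al. (2006). It gives $x\sim\mathcal N(\epsilon\theta,I)$ at constant cost. The signal is weak, and averaging such vectors would need order $t^2p$ evaluations.

Step 2 removes almost all of the noise. Auxiliary Poisson variables are a known way to cancel an intractable exponential factor (Adams et al., 2009; Zhang & De Sa, 2019). With our quadratic kernel, the cancellation leaves $x$ exactly Gaussian *and centered* outside a subspace of bounded expected dimension. We discard that part of $x$ and record its covariance. Step 4 then supplies the missing noise once for all the pairs together.

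## 4 THEORETICAL ANALYSIS AND IMPLEMENTATION

### 4.1 NUMBER OF EVALUATIONS

For Gaussian perturbations we can determine $n^*$ in all regimes.

**Theorem 1.** *Let $F=\mathcal N(0,\Sigma)$ on $\mathbb R^p$. For all $t\ge1$ and $0\le\delta\le1/20$,*
$$c\big(t^2+t\min\{\log(1/\delta),\sqrt p\}\big)\ \le\ n^*(t,\delta,F)\ \le\ C\big(t^2+t\min\{\log(1/\delta),\sqrt p\}\big).$$
*Moreover, $n^*(t,\delta,F)/t^2\to1$ along any sequence with $p\to\infty$, $t\to\infty$, $\delta\to0$ and $\log(1/\delta)=o(t)$.*

For the lower bound, we run an arbitrary procedure on a nearly uninformative model and differentiate its output law with respect to the model. The derivative is a signed measure of total mass at most the cost. Testing it against a Chebyshev polynomial shows that this mass is large. The upper bounds come from the next two theorems.

**Theorem 2.** *If $F$ is Gaussian, Poisson-weighted LEG is $(t,e^{-2K}/a)$-Gaussian. Its cost is at most*
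$$(1+a)\max\Big\{\frac{t^2}{1-6a},\ \frac{2e\,tK}{a^{3/2}}\Big\}.$$

**Theorem 3.** *For every centered $F$ with positive definite covariance, the output of Exact LEG has law $\mathcal N(m\epsilon\theta,(r+2)I)$. For $t\ge1$, suitable choices of $m$ and $r$ give*
$$n^*(t,0,F)\le C\big(t^2+t\sqrt{p\log2p}\big).$$
*If $F$ is Gaussian, the factor $\log 2p$ can be omitted.*

Two consequences for Gaussian $F$ deserve emphasis.

1. Fix a budget $n$ exceeding an absolute constant, and ask for covariance $C_0\Sigma^{-1}/n$, where $C_0$ is a sufficiently large absolute constant. Error $e^{-\sqrt n}$ is attainable in every dimension. When $n\le cp$, the best possible error is $e^{-\Theta(\sqrt n)}$. When $n\ge p$, it is zero.
2. In high dimension, any error of the form $e^{-o(\sqrt n)}$ is attainable with covariance $(1+o(1))\Sigma^{-1}/n$. No procedure with vanishing error has a smaller leading constant.

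### 4.2 PERTURBATION SCHEME

The exact procedure has to depart from independent sampling.

**Proposition 1.** *Let $F$ be Gaussian and $t\ge1$. Suppose a procedure evaluates $f$ at successive independent draws from $F+x_0$, deciding before each draw whether to stop. If its cost is finite, it is not $(t,0)$-Gaussian.*

The upper bound of Theorem 1 extends to light-tailed perturbations.

**Corollary 1.** *Suppose that, for some $L\ge1$, the standardized perturbation satisfies $\mathbb P(|\langle v,Z\rangle|>Ls)\le2e^{-s^2/2}$ for all unit vectors $v$ and all $s\ge0$. Then, for $t\ge1$ and $0\le\delta\le1/20$,*
$$n^*(t,\delta,F)\le C\big(L^2t^2+Lt\min\{\log(1/\delta),\sqrt p\}\big).$$

### 4.3 IMPLEMENTATION DETAILS

Poisson-weighted LEG can submit all its evaluations in one batch. For Gaussian $F$, the proposal distribution of a cloud differs from $\phi$ only in the direction of $x$. Exact LEG then needs only one-dimensional sampling and standard matrix operations. Exactness refers to ideal real arithmetic.

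For other $F$, the bounds count model evaluations only. Theorem 3 requires sampling from quadratic reweightings of $F$, and Corollary 1 uses a coupling that need not be explicit.

## 5 EXAMPLES

### 5.1 INFERENCE AND DISCLOSURE

Total variation distance cannot increase under post-processing. Any guarantee proved in the Gaussian model for a test or a denoiser therefore holds for a $(t,\delta)$-Gaussian estimate, with probabilities changed by at most $\delta$. This includes LEG-TV, with $\Sigma\hat\gamma$ in place of its empirical average.

**Corollary 2.** *Let $\hat\gamma$ come from a $(t,\delta)$-Gaussian procedure, and let $\alpha\in(0,1)$.*

1. *The ellipsoid $\{v:t^2(\hat\gamma-v)^T\Sigma(\hat\gamma-v)\le\chi^2_{p,1-\alpha}\}$ covers $\gamma$ with probability within $\delta$ of $1-\alpha$.*
2. *Suppose $\Sigma$ is diagonal and $\Delta\ge0$. Test the hypotheses $|\gamma_j|\le\Delta$ by the Benjamini–Hochberg procedure at level $\alpha$, using the p-values $\min\{1,2\Phi(-t\Sigma_{jj}^{1/2}(|\hat\gamma_j|-\Delta))\}$. The false discovery rate is at most $\alpha+\delta$.*
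3. *If two models have the same LEG at $x_0$, the laws of their estimates are within $2\delta$ in total variation.*

*Proof.* Under the exact Gaussian law, the quadratic form at $v=\gamma$ is $\chi^2_p$. The p-values are then independent and valid, so the false discovery rate is at most $\alpha$ (Benjamini & Hochberg, 1995). Passing to the actual law changes the expectation of a $[0,1]$-valued variable by at most $\delta$. Part 3 is the triangle inequality. $\square$

Part 3 is functional privacy in the sense of Feigenbaum et al. (2006). When $\delta=0$, the released vector can be simulated perfectly from $\gamma$ alone. This statement covers only the final vector, so the evaluation count and intermediate values must be withheld.

### 5.2 MASKS AND SHAPLEY VALUES

Let $v(J)\in[-1,1]$ be the model output when the set $J$ of pixels is retained, and put $g(Z)=v(\{j:Z_j>0\})$.

If $Z$ is uniform on $\{-1,1\}^p$, then $2\theta$ is the vector of Banzhaf values. Corollary 1 applies, with the explicit coupling $Z=\operatorname{sgn}G$.

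For Shapley values, draw $q$ from the density $1/(\pi\sqrt{q(1-q)})$ on $(0,1)$, a continuous analogue of a weighting used by Li & Yu (2024). Include each pixel in $J$ independently with probability $q$, and set
$$Z_j=\frac{1\{j\in J\}-q}{\sqrt{q(1-q)}}.$$
This vector is centered with identity covariance, and
$$\pi\theta_j=\int_0^1\mathbb E\big[v(J\cup\{j\})-v(J\setminus\{j\})\mid q\big]\,dq .$$
The right side is the Shapley value $\mathrm{Sh}_j$ (Owen, 1972). For $t\ge1$, Theorem 3 gives an exact draw from $\mathcal N(\mathrm{Sh},\pi^2t^{-2}I)$ at cost $O(t^2+t\sqrt{p\log2p})$.

## 6 DISCUSSION

For bounded models and Gaussian perturbations, we have determined the cost of reducing saliency estimation to Gaussian denoising, up to absolute constants. It matches the cost of plain averaging unless both $\log(1/\delta)$ and $\sqrt p$ are much larger than $t$.

The guarantees are worst-case. The noise is calibrated to the range of the model, so plain averaging can be more accurate for a model that varies little near $x_0$. The constants in Exact LEG are large, and we report no experiments. We do not know whether the factor $\log 2p$ is necessary for some perturbation distributions, or whether exact Gaussianity is possible with leading constant one.

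## REFERENCES

R. P. Adams, I. Murray and D. J. C. MacKay. Tractable nonparametric Bayesian inference in Poisson processes with Gaussian process intensities. *ICML*, 2009.

Y. Benjamini and Y. Hochberg. Controlling the false discovery rate. *J. R. Stat. Soc. B*, 1995.

A. Beskos, O. Papaspiliopoulos and G. O. Roberts. Retrospective exact simulation of diffusion sample paths with applications. *Bernoulli*, 2006.

M. Brennan, G. Bresler and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.

C. Burns, J. Thomason and W. Tansey. Interpreting black box models via hypothesis testing. arXiv:1904.00045, 2019.

F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342, 2026.

V. Chernozhukov, D. Chetverikov and K. Kato. Central limit theorems and bootstrap in high dimensions. *Ann. Probab.*, 2017.

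B. Davis. On the integrability of the martingale square function. *Israel J. Math.*, 1970.

J. Feigenbaum, Y. Ishai, T. Malkin, K. Nissim, M. Strauss and R. Wright. Secure multiparty computation of approximations. *ACM Trans. Algorithms*, 2006.

A. Lanconelli and A. I. Stan. A note on a local limit theorem for Wiener space valued random variables. *Bernoulli*, 2016.

W. Li and Y. Yu. One sample fits all: Approximating all probabilistic values simultaneously and efficiently. *NeurIPS*, 2024.

M. Lou, G. Bresler and A. Pananjady. Computationally efficient reductions between some statistical models. arXiv:2402.07717, 2024.

S. Lundberg and S.-I. Lee. A unified approach to interpreting model predictions. *NeurIPS*, 2017.

S. Luo, E. Barut and F. Jin. Statistically consistent saliency estimation. *ICCV*, 2021.

G. Owen. Multilinear extensions of games. *Management Science*, 1972.

G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

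M. T. Ribeiro, S. Singh and C. Guestrin. "Why should I trust you?": Explaining the predictions of any classifier. *KDD*, 2016.

D. Slack, S. Hilgard, S. Singh and H. Lakkaraju. Reliable post hoc explanations: Modeling uncertainty in explainability. *NeurIPS*, 2021.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

R. van Handel. On the subgaussian comparison theorem. arXiv:2512.18588, 2025.

R. Vence-Nogueira. The dimension-free query complexity of exact Gaussian tilting. arXiv:2612.35381, 2026.

R. Zhang and C. De Sa. Poisson-minibatching for Gibbs sampling with convergence rate guarantees. *NeurIPS*, 2019.

Z. Zhou, G. Hooker and F. Wang. S-LIME: Stabilized-LIME for model explanation. *KDD*, 2021.

# A APPENDIX

## A.1 PROOF OF THEOREM 2

We first bound the interpolation coefficients.

**Lemma 1.** *For $0\le l\le K$ we have $\sum_j\lambda_ju_j^{2l}=1\{l=0\}$. Moreover,*
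$$\sum_j\frac{|\lambda_j|}{u_j}\le\frac{1+a}{a},\qquad \sum_j|\lambda_j|\,u_j\,e^{u_j^2/(4K)}\le a(1+4a).$$

*Proof.* The identity is Lagrange interpolation at zero with nodes $u_0^2,\dots,u_K^2$. The product formula for the cosine gives
$$0<\lambda_0\le1/\cos(\pi a/2)\le1+2a^2.$$
For $j\ge1$, write $\lambda_j=\ell_j\,a^2/(a^2-u_j^2)$, where $\ell_j$ is the defining product with $i=0$ omitted. Since $u_i^2-u_j^2=4(i-j)(i+j-1)$ for $i,j\ge1$,
$$|\ell_j|=\frac{(u_1\cdots u_K)^2}{4^{K-1}u_j\,(K-j)!\,(K+j-1)!}=\frac{\ell_1}{u_j}\prod_{i=1}^{j-1}\frac{K-i}{K+i}.$$
Wallis's product gives $\ell_1\le4/\pi$. Also $(K-i)/(K+i)\le e^{-2i/K}$ and $j(j-1)=(u_j^2-1)/4$. Therefore
$$|\lambda_j|\le2a^2u_j^{-3}e^{-(u_j^2-1)/(4K)}\qquad(j\ge1).$$
As $\sum_{j\ge1}u_j^{-2}\le\pi^2/8$, the two sums in the lemma are at most
$$\frac{1+2a^2}{a}+\frac{\pi^2a^2}{4}\qquad\text{and}\qquad a(1+2a^2)e^{a^2/4}+\frac{e^{1/4}\pi^2a^2}{4}.$$
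The claimed bounds follow from $a\le1/10$. $\square$

*Proof of Theorem 2.* The cost is $\sum_j\mu_j\le t(1+a)/(ab)$, which is the stated bound. Put $\beta=1/(4Kb^2)$, so that $\beta\ge e^2K/a$. Lemma 1 and the choice of $b$ give
$$\sum_j\mu_jw_j=t,\qquad \sum_j\mu_jw_j^{l}=0\quad(l=3,5,\dots,2K+1), \tag{4}$$
$$|w_j|\le\frac{\sqrt a}{e},\qquad \sum_j\mu_jw_j^2e^{\beta w_j^2}\le tab(1+4a)\le1-2a. \tag{5}$$
Markov's inequality, together with $e^s-1\le se^s$, yields
$$\mathbb P(Q>1-a)\le\exp\Big(-\beta(1-a)+\sum_j\mu_j(e^{\beta w_j^2}-1)\Big)\le e^{-\beta a}\le e^{-7K}. \tag{6}$$

We now interpolate between the target and the output. Give each signed perturbation an independent uniform arrival time in $[0,1]$. Let $U_s$ be $(1-s)t\theta$ plus the sum of the terms $w_jX_{ji}$ that have arrived by time $s$. Let $V_s$ be one minus the sum of their squared weights.

Fix a Borel set $B$, and for $v>0$ put $\Psi(x,v)=\mathbb P(x+\sqrt v\,G\in B)$. The generator of the Markov process $(U_s,V_s)$ acts by
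$$\mathcal G\Psi(x,v)=\sum_j\mu_j\big(\mathbb E\Psi(x+w_jX,\,v-w_j^2)-\Psi(x,v)\big)-t\langle\theta,\nabla_x\Psi(x,v)\rangle .$$

Fix $x$ and $v\ge a$, and set $\psi(z)=1_B(x+\sqrt v\,z)$. Let $\psi_l$ and $h_l$ be the degree-$l$ Hermite components of $\psi$ and $h$ in $L^2(\phi)$. The function $h$ is odd, and $h_1(z)=\langle\theta,z\rangle$. Put $\rho_j=w_j/\sqrt v$, so that $|\rho_j|\le1/e$. By (2) and Mehler's formula,
$$\mathbb E\Psi(x+w_jX,v-w_j^2)=\mathbb E\psi\big(\rho_jX+(1-\rho_j^2)^{1/2}G\big)=\Psi(x,v)+\sum_{l\text{ odd}}\rho_j^{\,l}\langle h_l,\psi_l\rangle_\phi .$$
Differentiating the Gaussian density gives $\langle\theta,\nabla_x\Psi\rangle=v^{-1/2}\langle h_1,\psi_1\rangle_\phi$.

By (4), the drift cancels the term $l=1$, and the terms $3\le l\le2K+1$ vanish. For $l\ge2K+3$, (5) gives
$$\Big|\sum_j\mu_j\rho_j^{\,l}\Big|\le e^{-(l-2)}\sum_j\mu_j\rho_j^2\le e^{-2K-1}/a.$$
Since $\sum_l|\langle h_l,\psi_l\rangle_\phi|\le1$ by Cauchy–Schwarz, we obtain $|\mathcal G\Psi(x,v)|\le e^{-2K-1}/a$.

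Let $\tau$ be the first time at which $V_s<a$, or $1$ if there is none. By (5), $V_s\ge a/2$ on $[0,\tau]$. On this range $\Psi$ and $\nabla_x\Psi$ are bounded, and the jump rate is finite. Dynkin's formula gives
$$|\mathbb E\Psi(U_\tau,V_\tau)-\Psi(t\theta,1)|\le e^{-2K-1}/a .$$
On the event $Q\le1-a$, the quantity $\Psi(U_\tau,V_\tau)$ is the conditional probability that $Y\in B$, given the counts and the signed perturbations. Using (6),
$$|\mathbb P(Y\in B)-\mathcal N(t\theta,I)(B)|\le e^{-2K-1}/a+e^{-7K}\le e^{-2K}/a .\qquad\square$$

## A.2 PROOF OF THEOREM 3

**Lemma 2.** *Step 1 of Exact LEG returns $x\sim\mathcal N(\epsilon\theta,I)$. Steps 1 and 2 together use at most 12 evaluations on average. The matrix $A$ satisfies $0\preceq A\preceq I$ and $A\preceq P+I/(4d)$. For every $\xi\in\mathbb R^d$,*
$$\mathbb E\exp\Big(\mathrm i\langle\xi,S-\epsilon\theta\rangle+\tfrac12\xi^TA\xi\Big)=1. \tag{7}$$

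*Proof.* By (3), a proposal $x$ is accepted with probability $\exp(-1+\epsilon\langle\theta,x\rangle-\epsilon^2|x|^2/4)$. Multiplying by the proposal density gives a multiple of $\exp(-|x|^2/2+\epsilon\langle\theta,x\rangle)$. This proves the first claim.

The overall acceptance probability is $e^{-1}(1-\epsilon^2/2)^{d/2}e^{\epsilon^2|\theta|^2/2}\ge1/4$. Each trial uses at most $7/3$ evaluations on average, and step 2 uses at most $5/2$. Wald's identity bounds the total by $28/3+5/2<12$. The bounds on $A$ follow from its definition.

Let $X_1,\dots,X_M$ be the points of the cloud in step 2, in random order. On $\{M=l\}$, their joint law with $x$ is
$$\frac{e^{-|x-\epsilon\theta|^2/2}}{(2\pi)^{d/2}}\cdot\frac{e^{-1-\epsilon\langle\theta,x\rangle-\epsilon^2|x|^2/4}}{l!}\prod_{i\le l}k(x,X_i)\;dx\;d\nu^{\otimes l}.$$
The terms linear in $x$ cancel, leaving
$$\frac{e^{-1-\epsilon^2|\theta|^2/2}}{(2\pi)^{d/2}\,l!}\;e^{-(1+\epsilon^2/2)|x|^2/2}\prod_{i\le l}k(x,X_i)\;dx\;d\nu^{\otimes l}. \tag{8}$$
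The product depends on $x$ only through $Px$. Given the cloud and $Px$, the vector $(I-P)x$ is therefore centered Gaussian with covariance $(1+\epsilon^2/2)^{-1}(I-P)=I-A$. Hence
$$e^{\mathrm i\epsilon\langle\xi,\theta\rangle-|\xi|^2/2}=\mathbb Ee^{\mathrm i\langle\xi,x\rangle}=\mathbb E\exp\Big(\mathrm i\langle\xi,S\rangle-\tfrac12\xi^T(I-A)\xi\Big),$$
which is (7). $\square$

**Lemma 3.** *Let $A_1,\dots,A_m$ be independent copies of $A$. Take $r=24+33m/d$ if $F$ is Gaussian, and $r=C(m/d+\log d)$ otherwise, with $C$ sufficiently large. Then $\mathbb P(\|A_1+\dots+A_m\|>r)\le1/m$.*

*Proof.* Since $A_i\preceq P_i+I/(4d)$, it suffices to control $\sum_iP_i$.

*Gaussian case.* Here $\nu\le2\phi$. By (8), the joint law of $x$ and the cloud has density at most $2^M$ with respect to its law when $g=0$. Write $\mathbb E^0$ for expectation under the latter law, which is rotation invariant.

Fix a unit vector $v$. Under $\mathbb E^0$ and given $M$, the product of $|Pv|^2$ with an independent $\chi^2_d$ variable has law $\chi^2_{\min(M,d)}$. Jensen's inequality gives $\mathbb E^0[e^{d|Pv|^2/4}\mid M]\le2^{M/2}$. Consequently,
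$$\mathbb Ee^{d|Pv|^2/4}\le\mathbb E^0\,3^M=\mathbb E^0e^{2+\epsilon^2|x|^2/2}=e^2(1-\epsilon^2)^{-d/2}\le e^3 .$$
The unit sphere has a $1/4$-net of size at most $9^d$. The norm of a positive semidefinite matrix is at most twice the maximum of its quadratic form over this net. Markov's inequality and a union bound give
$$\mathbb P\Big(\Big\|\sum_{i\le m}P_i\Big\|>24+32m/d\Big)\le9^d\,e^{3m}\,e^{-3d-4m}\le e^{-m}.$$

*General case.* Padding ensures $|X|^2\ge d/2$, that is, $\epsilon|X|\ge1/2$. With $\bar X=X/|X|$, we have
$$k(x,X)\le\epsilon^2|X|^2\big(2+|\langle x,\bar X\rangle|/2\big)^2.$$
For fixed $X$, the variable $\langle x,\bar X\rangle$ is Gaussian with variance one and mean in $[-1,1]$. Thus $(\mathbb E_x\,k(x,X)^2)^{1/2}\le C|X|^2/d$.

Put $H=\sum_{i\le M}\bar X_i\bar X_i^T$ and $D=\sum_{i\ne j}\langle\bar X_i,\bar X_j\rangle^2$. The first two factorial moment formulas for a Poisson process, Cauchy–Schwarz and (1) give
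$$\mathbb EH\preceq\frac Cd\int XX^Td\nu=\frac CdI,\qquad \mathbb ED\le\frac C{d^2}\iint\langle X,X'\rangle^2\,d\nu\,d\nu=\frac Cd .$$
If $D\le1/4$, every eigenvalue of the Gram matrix of the $\bar X_i$ is at least $1/2$, so $P\preceq2H$. Otherwise $P\preceq4D\,I$. It follows that $\|\mathbb EP\|\le C/d$.

For independent copies of a random matrix $0\preceq P\preceq I$, the matrix Chernoff bound (Tropp, 2012) gives
$$\mathbb P\Big(\Big\|\sum_{i\le m}P_i\Big\|>s\Big)\le d\exp\big((e-1)m\|\mathbb EP\|-s\big).$$
Take $s=Cm/d+\log(dm)$ and use $\log m\le m/d+\log d$. $\square$

*Proof of Theorem 3.* The definition of $T$ and the bound $A_T\preceq I$ imply $\sum_{i\le T}A_i\preceq(r+1)I$. Thus $W$ is well defined. Given the first $T$ pairs, Lemma 2 shows that $R\sim\mathcal N((m-T)\epsilon\theta,I)$. Integrating over $G$ and $R$,
$$\mathbb Ee^{\mathrm i\langle\xi,W\rangle}=e^{\mathrm im\epsilon\langle\xi,\theta\rangle-(r+2)|\xi|^2/2}\;\mathbb E\prod_{j\le T}\exp\Big(\mathrm i\langle\xi,S_j-\epsilon\theta\rangle+\tfrac12\xi^TA_j\xi\Big).$$
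By (7), the partial products form a martingale of mean one. Since $T\le m$ is a stopping time, the last expectation equals one. This proves $W\sim\mathcal N(m\epsilon\theta,(r+2)I)$.

Choose $r$ as in Lemma 3. Then $\mathbb P(T<m)\le1/m$, so the cost is at most $12m+12m^2\,\mathbb P(T<m)\le24m$. The vector $W/(m\epsilon)$ has mean $\theta$ and covariance $2d(r+2)m^{-2}I$.

In the Gaussian case this variance is $52p/m^2+66/m$. It is at most $t^{-2}$ for $m=\lceil132t^2+11t\sqrt p\rceil$. In general it is at most $C(1/m+p\log(2p)/m^2)$, and $m=\lceil C(t^2+t\sqrt{p\log2p})\rceil$ suffices.

Finally, add independent Gaussian noise to raise the variance to exactly $t^{-2}$, drop any padded coordinates, and multiply by $\Sigma^{-1/2}$. $\square$

## A.3 PROOF OF THEOREM 1

Throughout this subsection $F$ is Gaussian and we use standardized coordinates. Fix a $(t,\delta)$-Gaussian procedure with $\delta\le1/20$ and finite cost $n$. We may assume it never repeats a query. Denote its queries by $Z_1,\dots,Z_N$, the answers by $y_1,\dots,y_N$, and its standardized output by $Y$.

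Now let $h:\mathbb R^p\to[-1,1]$ be any measurable function. Write $\mathbb P_h$ for the law of a run in which each query $Z_i$ is answered by a fresh sign of mean $h(Z_i)$. The guarantee for deterministic models extends to these noisy answers.

**Lemma 4.** *Under $\mathbb P_h$, we have $\mathbb E_hN\le n$, and the law of $Y$ is within $\delta$ of $\mathcal N(t\theta(h),I)$.*

*Proof.* Partition $\mathbb R^p$ into cubes of side $2^{-l}$, and give each cube $\Gamma$ an independent uniform variable $U_\Gamma\in[0,1]$. For $z\in\Gamma$, let $g_l(z)=1$ if $U_\Gamma\le(1+h(z))/2$, and $g_l(z)=-1$ otherwise. Independence and Cauchy–Schwarz give
$$\mathbb E|\theta(g_l)-\theta(h)|^2\le\sum_\Gamma\phi(\Gamma)\int_\Gamma|z|^2d\phi\le p\max_\Gamma\phi(\Gamma)\longrightarrow0 .$$

Reveal $U_\Gamma$ when $\Gamma$ is first queried. This couples the run on $g_l$ with the noisy run until two queries fall in the same cube. Any finite set of distinct points occupies distinct cubes for all large $l$. Therefore $\mathbb E_h\min(N,j)\le n$ for every $j$, and so $\mathbb E_hN\le n$.

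In particular the noisy run stops almost surely, and the two complete runs agree with probability tending to one. The output law on $g_l$, averaged over $g_l$, is within $\delta$ of the mixture $\mathbb E\,\mathcal N(t\theta(g_l),I)$. This mixture converges to $\mathcal N(t\theta(h),I)$ in total variation. $\square$

**Lemma 5.** *For all measurable $\psi,h:\mathbb R^p\to[-1,1]$,*
$$\Big|\mathbb E_0\Big[\psi(Y)\sum_{i\le N}y_ih(Z_i)\Big]-t\langle\theta(\psi),\theta(h)\rangle\Big|\le C\sqrt\delta\,(n+t^2).$$

*Proof.* Fix $\eta\in(0,1/2]$. Under $\mathbb P_0$, the processes
$$M_j=\sum_{i\le j}y_ih(Z_i),\qquad L_j=\prod_{i\le j}\big(1+\eta y_ih(Z_i)\big),$$
stopped at $N$, are martingales. The procedure stops almost surely under both $\mathbb P_0$ and $\mathbb P_{\eta h}$, so $L_N$ is the likelihood ratio of the two laws. We claim that
$$\mathbb E_0|L_N-1-\eta M_N|\le C\eta^2n. \tag{9}$$

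Let $T$ be the smaller of $N$ and the first $j$ with $L_j>2$. Then $L_T\le3$, and orthogonality of increments gives $\mathbb E_0(L_T-1)^2\le4\eta^2n$. Hence $\mathbb P_0(T<N)\le4\eta^2n$, and
$$\mathbb E_0|L_N-L_T|\le2\,\mathbb E_0[L_T;\,T<N]\le24\eta^2n,$$
$$\eta\,\mathbb E_0|M_N-M_T|\le\eta\sqrt{n\,\mathbb P_0(T<N)}\le2\eta^2n .$$
Next, $L_T-1-\eta M_T=\eta\sum_{i\le T}y_ih(Z_i)(L_{i-1}-1)$. The inequality of Davis (1970) bounds the $L^1$ norm of a martingale by a constant times the $L^1$ norm of its square function. With Cauchy–Schwarz and Doob's inequality, it gives
$$\mathbb E_0|L_T-1-\eta M_T|\le C\eta\,\mathbb E_0\Big[\sqrt T\max_{j\le T}|L_j-1|\Big]\le C\eta^2n .$$
This proves (9), and therefore
$$\mathbb E_{\eta h}\psi(Y)-\mathbb E_0\psi(Y)=\eta\,\mathbb E_0[\psi(Y)M_N]+O(\eta^2n).$$

The function $v\mapsto\mathbb E\psi(v+G)$ has gradient $\theta(\psi)$ at zero, and its Hessian has norm at most $2$. By Lemma 4, the same difference equals
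$$\eta t\langle\theta(\psi),\theta(h)\rangle+O(\eta^2t^2+\delta).$$
Divide by $\eta$. Take $\eta=\sqrt\delta$ if $\delta>0$, and let $\eta\to0$ if $\delta=0$. $\square$

*Proof of Theorem 1.* We prove the upper bounds, then the two terms of the lower bound, and then the lower bound on the leading constant.

*Upper bounds.* For $\delta>0$, apply Theorem 2 with $K=\lceil\frac12\log(1/(a\delta))\rceil$. Taking $a=1/10$ gives cost $C(t^2+t\log(1/\delta))$. Theorem 3 gives cost $C(t^2+t\sqrt p)$ for every $\delta\ge0$. If $t\to\infty$ and $\log(1/\delta)=o(t)$, Theorem 2 gives $\limsup n^*/t^2\le(1+a)/(1-6a)$ for each fixed $a$. Letting $a\to0$ shows that this limit superior is at most one.

*The term $t^2$.* For $|h|\le1/2$, the chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_h)=-\frac12\,\mathbb E_0\sum_{i\le N}\log\big(1-h(Z_i)^2\big)\le\frac{\mathbb E_0\sum_{i\le N}h(Z_i)^2}{2(1-\sup h^2)}. \tag{10}$$
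Take $h(z)=\operatorname{sgn}(z_1)/(2t)$. The right side is at most $n/(6t^2)$. The two target Gaussians have means at distance $1/\sqrt{2\pi}$, so their total variation distance exceeds $0.15$. By Lemma 4, the output laws are at distance at least $0.05$. Pinsker's inequality gives $n\ge0.03\,t^2$.

*The second term.* If $\min\{\log(1/\delta)/(2\log3),\sqrt p/2\}<1$, the bound just proved suffices. Otherwise let $K$ be the largest odd integer not exceeding this minimum. It is at least a third of the minimum. With $T_K$ the Chebyshev polynomial of degree $K$, define
$$H(x,z)=T_K\Big(\frac1p\sum_{j=1}^p\operatorname{sgn}(x_j)\operatorname{sgn}(z_j)\Big).$$
Then $|H|\le1$. The recurrence for Chebyshev polynomials shows that the absolute coefficients of $T_K$ sum to at most $3^K$. Expanding the powers gives a finite sum
$$H(x,z)=\sum_\alpha c_\alpha\psi_\alpha(x)\psi_\alpha(z),\qquad\sum_\alpha|c_\alpha|\le3^K,$$
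where each $\psi_\alpha$ is a product of signs. Apply Lemma 5 to each term. Since $3^K\sqrt\delta\le1$ and $t^2\le Cn$, we obtain, for independent $x,z\sim\phi$,
$$t\,\big|\mathbb E[\langle x,z\rangle H(x,z)]\big|\le\Big|\mathbb E_0\sum_{i\le N}y_iH(Y,Z_i)\Big|+C3^K\sqrt\delta\,(n+t^2)\le Cn. \tag{11}$$

Conditioning on the signs shows that the expectation on the left equals $\frac2\pi\mathbb E[S\,T_K(S/p)]$, where $S$ is a sum of $p$ independent fair signs. For odd $K$, we have $T_K(s)=(-1)^{(K-1)/2}\sin(K\arcsin s)$. For $s\in[0,1]$, the bounds $s\le\arcsin s\le\pi s/2$ and $\sin u\ge u-u^3/6$ for $u\ge0$ give
$$\sin(K\arcsin s)\ge Ks-\tfrac23K^3s^3 .$$
Using symmetry, $\mathbb ES^2=p$ and $\mathbb ES^4\le3p^2$, we get
$$|\mathbb E[S\,T_K(S/p)]|\ge K-2K^3/p\ge K/2.$$
Thus (11) gives $n\ge ctK$, as required.

*The leading constant.* Consider a sequence with $p,t\to\infty$ and $\delta\to0$. Fix $B,\eta>0$, and for $1\le j\le p$ let
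$$h_j(z)=t^{-1}z_j\,1\{|z_j|\le B,\ |z|^2\le(1+\eta)p\}.$$
For large $t$, we have $|h_j|\le B/t\le1/2$. Also $\sum_jh_j^2\le(1+\eta)p/t^2$ everywhere. Summing (10) over $j$ shows that some $j$ satisfies
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{h_j})\le\frac{(1+\eta)\,n}{2t^2(1-B^2/t^2)} .$$
By Lemma 4, the laws of the coordinate $Y_j$ under these two measures converge to $\mathcal N(0,1)$ and $\mathcal N(b_B,1)$, where $b_B=\mathbb E[G_1^2;\,|G_1|\le B]$. Data processing and lower semicontinuity of relative entropy give $\liminf n/t^2\ge b_B^2/(1+\eta)$. Letting $B\to\infty$ and $\eta\to0$ completes the proof. $\square$

## A.4 PROOF OF PROPOSITION 1

*Proof.* Suppose such a procedure is $(t,0)$-Gaussian with cost $n<\infty$. Apply Lemma 5 with $\psi(x)=\operatorname{sgn}(x_1)$ and $h(z)=1\{z_1>s\}$, where $s>0$. The queries are independent draws from $\phi$, so Wald's identity gives
$$t\sqrt{2/\pi}\;\mathbb E[G_1;\,G_1>s]\le\mathbb E_0\sum_{i\le N}h(Z_i)\le n\,\mathbb P(G_1>s).$$
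Hence $n\ge ts\sqrt{2/\pi}$ for every $s>0$, a contradiction. $\square$

## A.5 PROOF OF COROLLARY 1

*Proof.* We use Corollary 1.2 of van Handel (2025). It gives an absolute constant $c_0$ such that any centered vector $V$ with $\mathbb P(|\langle v,V\rangle|>s)\le2e^{-s^2/2}$ for all unit $v$ and all $s\ge0$ can be coupled with a standard Gaussian $G$ so that $V=c_0\,\mathbb E[G\mid V]$.

Apply this to $V=Z/L$, and put $\bar g(G)=\mathbb E[g(Z)\mid G]$. Then $|\bar g|\le1$ and
$$\theta=c_0L\,\mathbb E[g(Z)G]=c_0L\,\mathbb E[\bar g(G)G].$$
Both procedures of Section 3 use the model only to draw a sign whose mean is the model's value at a chosen point. For $\bar g$, such a sign costs one evaluation: draw $Z$ from its conditional law given $G$, and then draw a sign of mean $g(Z)$.

Run the better of the two Gaussian procedures on $\bar g$, with precision $\max\{1,c_0Lt\}$. Multiply the resulting estimate of $\mathbb E[\bar g(G)G]$ by $c_0L$, and add Gaussian noise if needed. The result is within $\delta$ of $\mathcal N(\theta,t^{-2}I)$, at the stated cost. Multiplying by $\Sigma^{-1/2}$ gives $\hat\gamma$. $\square$
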